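# Learning and Polynomial-Stretch Generators in NC⁰: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirahara and Nanashima showed that collections of polynomial-stretch pseudorandom generators (PPRGs) in $\mathsf{NC}^0$ exist if and only if certain simple classes are hard to learn on average from sparse examples. The classes are sparse $\mathbb F_2$-polynomials, Fourier-sparse functions, and decision trees with OR or MOD queries. Their proof dualizes each class and then invokes the Applebaum–Kachlon theorem, which upgrades weak local generators to secure ones.

We give a self-contained proof that needs neither step. Each output bit of our generator is one label of the learning problem plus five seed bits. The only tools are Cramer's rule, hybrid arguments, and Hoeffding's inequality. The proof covers learning advantage $n^{-a}$ for every $a>0$, where the original requires $a>1$. We also show that the statement about polynomials must be read with monomials in the complemented variables, since otherwise the class is unconditionally learnable.

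## 1 Introduction

A PPRG in $\mathsf{NC}^0$ expands $\lambda$ random bits into $\lambda^{1+\Omega(1)}$ pseudorandom bits, each depending on a constant number of seed bits. Such generators are used in cryptography with constant overhead [IKOS08] and in obfuscation [JLS21]. Hirahara and Nanashima [HN22] characterized their existence by the hardness of learning.

The main difficulty in that characterization is a mismatch of errors. The hardness assumption excludes one fixed inverse-polynomial advantage. The generator must exclude every inverse-polynomial advantage, and its locality must stay constant. In [HN22], this gap is closed by citing Applebaum and Kachlon [AK19], whose theorem rests on a negligible-error sampler for unbalanced expanders. We close it with two short lemmas.

### 1.1 The Learning Model

We use the model of [HN22], which extends that of [BFKL94]. An $\mathsf{NC}^0$ circuit samples a target function. Examples have constant Hamming weight and are independent given a hidden shared random string. The learner sees labeled examples and predicts the label of one more. Its running time is an arbitrary polynomial, but its sample size must be fixed-parameter tractable (FPT): the exponent may not depend on the parameters of the problem. Section 3.2 gives the definitions.

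### 1.2 Our Results

We reprove the main theorem of [HN22].

**Theorem 1** (informal). *A collection of PPRGs in $\mathsf{NC}^0$ exists if and only if any one of the following is hard to learn on average with FPT samples: sparse $\mathbb F_2$-polynomials, Fourier-sparse functions, constant-depth OR-decision trees, or constant-depth $\mathrm{MOD}_m$-decision trees for a fixed $m\ge2$.*

**On the meaning of a monomial.** The statement about polynomials needs a correction. The calculation in [HN22, Section 4.3.1] evaluates the monomial with variable set $S$ by the product $\prod_{i:x_i=1}\mathbf 1[i\in S]$. This product equals $\prod_{i\notin S}(1+x_i)$, not $\prod_{i\in S}x_i$. The calculation therefore concerns monomials in the complemented variables $1+x_i$, and we prove the theorem for these. For uncomplemented monomials, the hardness statement is false (Appendix A). The equivalence under that reading would assert that PPRGs in $\mathsf{NC}^0$ do not exist.

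### 1.3 Related Work

Like [HN22], both of our reductions treat a seed as a target function and an output position as an example. This exchange of roles appears in [ABW10; Vad17]. Our reduction from generators to learning is that of [HN22] with a single encoding for all classes. The encoding writes positions as unit vectors, as in Daniely and Vardi [DV21].

In the other direction, we take many independent copies and process them column by column with a local map. This layout comes from Applebaum and Kachlon [AK19], building on [HRV10; App13]. Obtaining bounded independence from unique neighbors is standard [cf. MST06]. We change how the local map is built and how security is proved.

Our map is deterministic. Its analysis uses the dimension count of Shoup and Smolensky [SS97], with coefficients chosen by Kronecker substitution. Verbeken [Ver26] makes the same choice of coefficients for explicit Ramsey graphs. The map handles much smaller sets than the expanders of [AK19], and its guarantee is purely asymptotic, but this suffices for Theorem 1.

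Our amplification lemma is an instance of the principle that combiners amplify security. General results of this kind are due to Maurer and Tessaro [MT09] and to Applebaum, Bitansky, and Geier [ABG26]. Since we can afford polynomial losses, a direct argument in the style of Levin's proof of the XOR lemma [Lev87; GNW11] is enough. None of the results in this subsection is assumed below.

## 2 Techniques

**From a generator to a hard problem.** View the seed $s$ as a set. On the $i$-th unit vector, an OR, a MOD, or a complemented monomial over this set reveals $s_i$. A constant number of such queries can thus evaluate any output bit of a local generator, provided that the example lists the relevant positions and the truth table.

**From a hard problem to a generator.** The label of a fixed sparse example depends on $O(1)$ of the random bits that select the target. We cannot simply output labels, because two sparse examples coincide with inverse-polynomial probability. Instead, we take $N$ independent targets $f_1,\dots,f_N$ and output

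$$Y_{i,j}=f_i(x_{i,j})\oplus(Mw_j)_i .$$

Here each $w_j$ consists of $5\sqrt N$ seed bits. The matrix $M$ has five ones per row, and any $t=\omega(1)$ of its rows are linearly independent (Lemma 1).

Suppose that some column of $Y$ can be distinguished from uniform. Either this gives a good predictor for one copy, or we can fix one copy so that the distinguishing advantage grows by a factor of $N$. The mask lets us repeat this step $t$ times. An advantage of $N^{-C}$ can grow in this way only $C$ times, so we reach a predictor (Lemma 2).

**Organization of the paper.** Section 3 fixes the definitions, Section 4 proves Theorem 1, and Appendix A treats uncomplemented monomials.

## 3 Preliminaries

Let $[n]=\{1,\dots,n\}$ and $\mathrm{supp}(x)=\{i:x_i=1\}$, and let $U_n$ be uniform on $\{0,1\}^n$. A random string is *$t$-wise uniform* if any $t$ of its bits are jointly uniform. *Efficient* means randomized polynomial time. Circuit families are polynomial-time uniform, as in [HN22]. Learners and adversaries may toss coins of rational bias. Simulating these with fair coins causes an exponentially small error, which our bounds absorb.

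### 3.1 Boolean Functions and Representations

We consider the following classes $\mathscr C=\{\mathscr C^k\}_{k\in\mathbb N}$ of Boolean functions.

- **$k$-sparse $\mathbb F_2$-polynomials:** sums of at most $k$ monomials $\prod_{i\in S}(1+x_i)$.
- **$k$-Fourier-sparse functions:** functions $f$ such that $(-1)^f$ is a linear combination of at most $k$ characters $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.
- **Depth-$k$ $g$-decision trees,** for a fixed $g\in\{\mathrm{OR},\mathrm{MOD}_2,\mathrm{MOD}_3,\dots\}$: each internal node applies $g$ to the bits in some set $S$. Here $\mathrm{MOD}_m$ tests whether the number of ones is divisible by $m$.

Following [HN22], a function is represented by the indicator vectors of its $O_k(1)$ sets and by $O_k(1)$ further bits, which give the coefficients or leaf labels. We call these further bits the *header*.

### 3.2 Learning

A *learning problem* for $\mathscr C$ with constant parameters $(k,c,d)$ is a pair $(D,F)$ of the following form.

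- $F_n$ is a distribution on $n$-input functions in $\mathscr C^k$, whose representation is sampled by an $\mathsf{NC}^0$ circuit of depth $d$.
- $D_n$ is an efficient sampler of examples in $\{0,1\}^n$. It uses fresh coins for each example and a hidden random string shared by all examples. An example has weight at most $c$ except with negligible probability.

The problem is *$(m,\gamma)$-learnable* if some efficient $L$ satisfies, for all large $n$,

$$\Pr\big[L\big((x_1,f(x_1)),\dots,(x_m,f(x_m)),x\big)=f(x)\big]\ge\tfrac12+\gamma .$$

The probability is over $f\leftarrow F_n$, the shared string, the examples $x_1,\dots,x_m$, the *challenge* $x$, and the coins of $L$. The learner and its polynomial time bound may depend on the problem.

The class $\mathscr C$ is *learnable with FPT samples and advantage $\gamma$* if there are a constant $b$ and a function $h$ such that every problem with parameters $(k,c,d)$ is $(h(k,c,d)\,n^b,\gamma)$-learnable.

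### 3.3 Pseudorandom Generators

A *collection of PPRGs in $\mathsf{NC}^0$* is an efficient algorithm that, on input $1^\lambda$, samples a map $G\colon\{0,1\}^\lambda\to\{0,1\}^{\Lambda(\lambda)}$ with three properties.

1. Every output bit depends on $O(1)$ seed bits. We describe it by their positions and a truth table, which is interchangeable with a constant-depth circuit.
2. $\Lambda(\lambda)>\lambda^{1+\epsilon}$ for a constant $\epsilon>0$.
3. No efficient adversary distinguishes $(G,G(U_\lambda))$ from $(G,U_{\Lambda(\lambda)})$ with advantage $\lambda^{-O(1)}$ for all large $\lambda$.

Property 3 is the infinitely-often security of [HN22]. In all constructions, we ignore finitely many small lengths.

## 4 Learning vs. PPRGs in Constant Parallel Time

**Theorem 1.** *For every $a>0$ and every class $\mathscr C$ in Section 3.1, the following are equivalent:*

1. *There is a collection of PPRGs in $\mathsf{NC}^0$.*
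2. *$\mathscr C$ is not learnable with FPT samples and advantage $n^{-a}$.*

### 4.1 Set-Based Classes and the Lookup Condition

The proof uses two properties of the classes. We check them in Section 4.4.

**Definition 1** (set-based). A class is *set-based* if each $f\in\mathscr C^k$ is represented by a header of $O_k(1)$ bits and the indicator vectors of $O_k(1)$ sets, and $f(x)$ is polynomial-time computable from the header and the intersections of these sets with $\mathrm{supp}(x)$.

**Definition 2** (lookup condition). A set-based class satisfies the *lookup condition* if, for each $\varphi\colon\{0,1\}^k\to\{0,1\}$, there are a parameter $k'$, a header, and a list of subsets $I\subseteq[k]$ with the following property. For all disjoint nonempty $S_1,\dots,S_k\subseteq[n]$, this header and the sets $S_I=\bigcup_{j\in I}S_j$ represent a function $f\in\mathscr C^{k'}$ with

$$f(x)=\varphi(u_1,\dots,u_k)\qquad\text{whenever every }u_j:=|S_j\cap\mathrm{supp}(x)|\text{ is at most }1 .$$

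### 4.2 Key Lemmas

The first lemma constructs the mask.

**Lemma 1.** *There are a function $t(q)\to\infty$ and a deterministic algorithm that, given $q=2^r$, outputs in time $\mathsf{poly}(q)$ a matrix $M\in\mathbb F_2^{q^2\times5q}$ with five ones per row such that $M\cdot U_{5q}$ is $t(q)$-wise uniform.*

The idea is that $s$ points in a plane have $2s$ degrees of freedom. They cannot satisfy $s/2$ collision equations for each of five generic polynomials.

*Proof.* For $t\ge1$, put $K=5t^2$ and $B=K^{2K}$. Let $t=t(q)$ be the largest integer with $B^K\le r$. Then $t(q)\to\infty$. (For the finitely many $q$ with no such integer, set $t=0$.)

By exhaustive search for an irreducible polynomial, construct $\mathbb F_q=\mathbb F_2(\alpha)$. Let $h_1,\dots,h_5\in\mathbb F_q[X,Y]$ have degree less than $t$ in each variable, and let their $K$ coefficients, in any order, be

$$c_l=\alpha^{B^{l}}\qquad(0\le l<K).$$

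Index the rows of $M$ by $\mathbb F_q^2$ and the columns by $[5]\times\mathbb F_q$. Row $p$ has its ones in the columns $(j,h_j(p))$ for $j\in[5]$. It suffices to show that any $t$ rows are linearly independent.

Suppose that the rows in a set $S$ sum to zero, where $1\le s=|S|\le t$. Then each $h_j$ takes each of its values on $S$ an even number of times, so $|h_j(S)|\le s/2$.

Consider the $s\times t^2$ matrix that evaluates the monomials $X^iY^{i'}$, for $0\le i,i'<t$, on $S$. It has rank $s$, because for each point of $S$, some product of $s-1$ linear factors vanishes on the other points of $S$ but not on that one. Choose $s$ monomials whose submatrix has determinant $\Delta\ne0$. Let $\xi$ be the list consisting of

- the $2s$ coordinates of the points of $S$;
- the at most $5s/2$ elements of the sets $h_1(S),\dots,h_5(S)$;
- the $K-5s$ coefficients of the monomials that were not chosen.

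Its length is at most $K-s/2$, and hence at most $K-1$.

The chosen coefficients of each $h_j$ solve an $s\times s$ linear system with determinant $\Delta$. The entries and right-hand sides of this system are polynomials in $\xi$ over $\mathbb F_2$ of degree less than $2t$. By Cramer's rule, $\Delta$ and all the $\Delta c_l$ are polynomials in $\xi$ over $\mathbb F_2$ of degree at most $2t^2<K$. Therefore each of the $B^K$ elements

$$\Delta^{KB}\prod_l c_l^{e_l}=\prod_l(\Delta c_l)^{e_l}\Delta^{B-e_l}\qquad(0\le e_l<B)$$

is such a polynomial of degree less than $K^2B$. Counting monomials in $\xi$, these elements span an $\mathbb F_2$-space of dimension at most $(K^2B)^{K-1}<B^K$.

On the other hand, they are exactly the elements $\Delta^{KB}\alpha^e$ for $0\le e<B^K$. These are linearly independent over $\mathbb F_2$ because $B^K\le r$, a contradiction. □

The second lemma shows that such a mask turns weakly unpredictable bits into pseudorandom ones.

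**Lemma 2.** *Let $P=P_n$ be an efficiently samplable distribution of pairs $(v,b)$ with $b\in\{0,1\}$. Let $R=R_n$ be an efficiently samplable $t(n)$-wise uniform string of length $N=n^{\Theta(1)}$, where $t(n)\to\infty$. Draw $R$ and $(v_1,b_1),\dots,(v_N,b_N)\leftarrow P$ independently, and write $\mathbf v=(v_i)_i$ and $\mathbf b=(b_i)_i$.*

*For every efficient $A$ and every $C\in\mathbb N$, there is an efficient $L$ such that, for all large $n$,*

$$\big|\Pr[A(\mathbf v,\mathbf b\oplus R)=1]-\Pr[A(\mathbf v,U_N)=1]\big|\ge N^{-C}\ \Longrightarrow\ \Pr_{P}[L(v)=b]\ge\frac12+\frac1{8N^2}.$$

*Proof.* Fix a large $n$, with $t(n)\ge C$, at which the premise holds. Let $Q$ be $P$ with $b$ replaced by an independent uniform bit. Note that $P\le2Q$ pointwise. For a possibly randomized function $T$, write $\mathrm{gap}(T)=\mathbb E_PT-\mathbb E_QT$. We will find an efficient test $T$ with values in $[-1,1]$ and a large gap.

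*Step 1: a hybrid identity.* For fixed pairs $(v_i,b_i)$, let

$$\Phi\big((v_1,b_1),\dots,(v_N,b_N)\big)=\Pr[A(\mathbf v,\mathbf b\oplus R)=1]-\Pr[A(\mathbf v,U_N)=1].$$

A *restriction* of length $k$ is a list $\rho=((i_1,z_1),\dots,(i_k,z_k))$, where $0=i_0<i_1<\dots<i_k\le N$ and each $z_j$ is a pair $(v,b)$. Define $\mathrm{val}(\rho)\in[-1,1]$ as the mean of $\Phi$ when

- argument $i_j$ is fixed to $z_j$ for each $j\in[k]$;
- the other arguments before $i_k$ are drawn independently from $Q$;
- the arguments after $i_k$ are drawn independently from $P$.

If $k\le C$ and all unfixed arguments are drawn from $Q$, then $\Phi$ has mean zero. Indeed, $R$ is uniform on the fixed positions and $\mathbf b$ is uniform on the others, so $\mathbf b\oplus R$ is uniform given $\mathbf v$. Switching the arguments after $i_k$ from $P$ to $Q$, from left to right, therefore gives

$$\mathrm{val}(\rho)=\sum_{i>i_k}\mathrm{gap}(g_{\rho,i}),\qquad\text{where } g_{\rho,i}(z)=\mathrm{val}(\rho,(i,z)).\tag{1}$$

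*Step 2: a restriction that is hard to improve.* Call a restriction of length $k$ *heavy* if $|\mathrm{val}(\rho)|\ge N^{k-C}$. The empty restriction is heavy, and every heavy restriction has length at most $C$.

Put $\eta=N^{-C-2}/10$. A *random step* appends $(i,z)$, with $i$ uniform in $[N]$ and $z\leftarrow Q$. Call a heavy restriction *final* if a random step turns it into a heavy restriction with probability less than $\eta$.

Take $C$ random steps from the empty list. From a heavy restriction that is not final, the next step gives a heavy restriction with probability at least $\eta$. A heavy restriction of length $C$ is final. Hence, with probability at least $\eta^C$, some prefix of the resulting list is final.

*Step 3: a final restriction gives a test.* Let $\rho$ be final of length $k$, and put $\theta=N^{k+1-C}$. By (1), there are $i>i_k$ and $\sigma\in\{\pm1\}$ such that $g=\sigma g_{\rho,i}$ has $\mathrm{gap}(g)\ge\theta/N^2$. Since $\rho$ is final, the event $|g(z)|\ge\theta$ has probability at most $N\eta$ under $Q$, and thus at most $2N\eta$ under $P$.

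By sampling the unfixed arguments and running $A$ twice, we obtain an unbiased estimate of $g(z)$ in $[-1,1]$. Let $\tilde g(z)$ be the average of $\eta^{-2}$ independent estimates. Its variance is at most $\eta^2$, so $\mathbb E|\tilde g(z)-g(z)|\le\eta$. Let $T(z)$ be $\tilde g(z)/\theta$ clipped to $[-1,1]$. Clipping is 1-Lipschitz and $|g|\le1$, so for every $z$,

$$\mathbb E\,|\theta T(z)-g(z)|\le\eta+\mathbf 1\big[|g(z)|\ge\theta\big].$$

It follows that

$$\theta\cdot\mathrm{gap}(T)\ge\frac{\theta}{N^2}-2\eta-3N\eta\ge\frac{\theta}{2N^2},$$

where we used $5N\eta=N^{-C-1}/2\le\theta/(2N^2)$. Thus $\mathrm{gap}(T)\ge1/(2N^2)$.

*Step 4: finding and using the test.* Generate a candidate by taking $C$ random steps, choosing a prefix $\rho$, an index $i$, and a sign $\sigma$ uniformly, and forming $T$ as in Step 3. If the indices are not increasing, take $T=0$. With probability at least $\eta^C/(2N(C+1))=1/\mathsf{poly}(n)$, the candidate has gap at least $1/(2N^2)$.

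The algorithm $L$ generates polynomially many candidates. Using its own samples from $P$ and $Q$, it estimates each gap to within $1/(16N^2)$ and keeps the candidate $T$ with the best estimate. By Hoeffding's inequality, polynomially many samples ensure that $\mathrm{gap}(T)\ge3/(8N^2)$ except with probability $2^{-n}$. So the expected gap is at least $1/(4N^2)$.

On input $v$, the algorithm picks a uniform bit $u$. It outputs $u$ with probability $(1+T(v,u))/2$, and $1-u$ otherwise. Its success probability is

$$\frac12+\frac14\,\mathbb E\big[T(v,b)-T(v,1-b)\big]=\frac12+\frac12\,\mathbb E[\mathrm{gap}(T)]\ge\frac12+\frac1{8N^2}.\qquad\square$$

### 4.3 Meta-Theorems

**Theorem 2** (PPRG in $\mathsf{NC}^0$ ⇒ hardness of learning). *Let $\mathscr C$ satisfy the lookup condition, and let $a>0$ and $b\in\mathbb N$. If there is a collection of PPRGs in $\mathsf{NC}^0$, then some learning problem for $\mathscr C$ is not $(n^b,n^{-a})$-learnable.*

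*Proof.* We first increase the stretch by the tree construction of [GGM86]. Truncate the output of $G$ to $W=\lfloor\lambda^\epsilon\rfloor$ blocks of $\lambda$ bits, for a small rational $\epsilon>0$. Apply the same $G$ to each block, and repeat. A tree with a constant number $e$ of levels has $\lambda W^e$ output bits and constant locality. To see that it is secure, replace the outputs of its nodes by uniform strings, one at a time from the root down. Adjacent hybrids differ in one application of $G$ to a fresh uniform seed. So a distinguisher for the tree gives one for $G$ at the same $\lambda$, with polynomial loss.

We may therefore assume that the output length $\Lambda$ of $G$ is a power of two with $\Lambda\ge\lambda^{a+b+1}$. Write the $i$-th output as $G_i(s)=\tau_i(s_{p(i,1)},\dots,s_{p(i,d)})$, where $d$ is a constant and $\tau_i$ is a truth table of $2^d$ bits.

*The learning problem.* Let $k=d+2^d$, and let $\varphi(y,\tau)=\tau(y)$ for $y\in\{0,1\}^d$ and $\tau\in\{0,1\}^{2^d}$. Given $n$, put $\lambda=\lfloor n/k\rfloor-1$ and fix $k$ disjoint blocks of $\lambda+1$ coordinates in $[n]$.

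For $s\in\{0,1\}^\lambda$, let $S_j$ be the subset of block $j$ with indicator vector $(s,1)$. Let $f_s$ be the function that Definition 2 gives for $\varphi$ and these sets. Every bit of its representation is a constant or a bit of $s$. So $f_s$, for uniform $s$, is $\mathsf{NC}^0$-samplable. This is our target distribution.

For $i\in[\Lambda]$, define $x^{(i)}\in\{0,1\}^n$ as follows. For $j\le d$, block $j$ has a one in position $p(i,j)$. The last positions of the other $2^d$ blocks hold the bits of $\tau_i$. All remaining coordinates are zero. Then $x^{(i)}$ has weight at most $k$, and

$$f_s(x^{(i)})=\varphi(s_{p(i,1)},\dots,s_{p(i,d)},\tau_i)=G_i(s).$$

The example sampler draws $G$ from the shared string and outputs $x^{(i)}$ for a fresh uniform $i\in[\Lambda]$.

*Hardness.* Suppose that $L$ learns this problem with $n^b$ samples and advantage $n^{-a}$. Given $(G,y)$, put $n=k(\lambda+1)$. Run $L$ on samples $(x^{(i)},y_i)$ and a challenge $x^{(i^*)}$, with all indices independent and uniform. Accept if $L$ outputs $y_{i^*}$.

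If $y=G(U_\lambda)$, we accept with probability at least $1/2+n^{-a}$. If $y$ is uniform, then $y_{i^*}$ is independent of the view of $L$ unless $i^*$ is a sample index. In that case we accept with probability at most $1/2+n^b/\Lambda=1/2+o(n^{-a})$. This breaks the collection for all large $\lambda$, a contradiction. □

**Theorem 3** (hardness of learning ⇒ PPRG in $\mathsf{NC}^0$). *Let $\mathscr C$ be set-based, and let $a,\epsilon>0$. If some learning problem $(D,F)$ for $\mathscr C$ is not $(n^{1+\epsilon},n^{-a})$-learnable, then there is a collection of PPRGs in $\mathsf{NC}^0$.*

*Proof.* Modify $D$ to output $0^n$ in place of any example whose weight exceeds the bound $c$. This changes the success probability of any efficient learner negligibly, so the modified problem is not $(n^{1+\epsilon},2n^{-a})$-learnable.

The sampler of $F_n$ has $O(n)$ output bits and constant locality. After discarding unread bits, we may take its seed $s$ to have length $\kappa n$ for a constant $\kappa$. Let $f_s$ be the sampled target. For $x$ of weight at most $c$, Definition 1 shows that $f_s(x)$ depends on $O(1)$ bits of the representation, and hence on $O(1)$ bits of $s$. Their positions and the truth table are polynomial-time computable from $x$.

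*The generator.* Fix a rational $\beta$ with $0<\beta\le\min\{1,\epsilon,a/5\}$. Let $q$ be the largest power of two not exceeding $n^\beta$, and put $N=q^2$ and $m=nq$. Let $M$ be the matrix of Lemma 1.

To sample $G$, draw for each $i\in[N]$ an independent shared string, and use it to draw examples $x_{i,1},\dots,x_{i,m}$. The seed of $G$ consists of $s_1,\dots,s_N\in\{0,1\}^{\kappa n}$ and $w_1,\dots,w_m\in\{0,1\}^{5q}$. Its output is the $N\times m$ matrix

$$Y_{i,j}=f_{s_i}(x_{i,j})\oplus(Mw_j)_i .$$

This map has constant locality, seed length $\ell(n)=(\kappa+5)nq^2$, and output length $nq^3$.

The function $\ell$ is strictly increasing and is $\Theta(n^{1+2\beta})$. For an arbitrary seed length $\lambda$, use the largest $n$ with $\ell(n)\le\lambda$ and ignore the extra bits. The output length is $\Theta(\lambda^{(1+3\beta)/(1+2\beta)})$, so the stretch is polynomial.

*Security.* Suppose that an efficient adversary has advantage $\lambda^{-O(1)}$ for all large $\lambda$, and in particular for $\lambda=\ell(n)$. Let $H_j$ be the distribution of $(G,Y)$ with all columns after the $j$-th replaced by uniform bits. The adversary distinguishes $H_m$ from $H_0$.

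Let $P$ be the learning experiment: $v$ consists of $m$ labeled examples and a challenge, and $b$ is the label of the challenge. Let $R=M\cdot U_{5q}$. Define $A(\mathbf v,u)$, for $u\in\{0,1\}^N$, as follows.

1. Choose $j\in[m]$ uniformly.
2. For each $i$, let $x_{i,j}$ be the challenge of $v_i$. For $j'\ne j$, let $x_{i,j'}$ be the $j'$-th example of $v_i$. These examples determine $G$.
3. Fill each column $j'<j$ with the given labels plus a fresh mask $Mw_{j'}$. Put $u$ in column $j$ and uniform bits in the later columns.
4. Run the adversary on $G$ and this matrix.

Given $j$, the adversary sees $H_j$ if $u=\mathbf b\oplus R$, and $H_{j-1}$ if $u$ is uniform. By telescoping, the advantage of $A$ is $1/m$ times that of the adversary. This is at least $N^{-C}$ for some constant $C$ and all large $n$.

Lemma 2 now gives an efficient learner with $m\le n^{1+\epsilon}$ samples. For all large $n$, its advantage is at least $1/(8N^2)\ge n^{-4\beta}/8\ge2n^{-a}$, a contradiction. □

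### 4.4 Classes Satisfying the Conditions

**Lemma 3.** *Every class in Section 3.1 is set-based and satisfies the lookup condition.*

*Proof.* A complemented monomial, a character, or a query on a set $S$ is determined by $|S\cap\mathrm{supp}(x)|$. So the classes are set-based. Now let $\varphi$, $S_j$, and $u_j\in\{0,1\}$ be as in Definition 2.

- *Polynomials.* Expand $\varphi(u)$ over $\mathbb F_2$ in the $2^k$ monomials $\prod_{j\in I}(1+u_j)$. Replace each by $\prod_{i\in S_I}(1+x_i)$, which has the same value.
- *Fourier-sparse functions.* Expand $(-1)^{\varphi(u)}$ in the $2^k$ characters $\chi_I(u)$, and replace each by $\chi_{S_I}(x)$. The result represents the Boolean function that applies $\varphi$ to the parities of $x$ on $S_1,\dots,S_k$.
- *Decision trees.* Query $S_j$ at every node of level $j$. The answer is $u_j$ for OR and $1-u_j$ for $\mathrm{MOD}_m$. Each leaf thus determines $u$, and we label it $\varphi(u)$.

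In each case, the header and the list of sets $I$ depend only on $\varphi$. □

*Proof of Theorem 1.* By Lemma 3, both meta-theorems apply. Any FPT bound $h(k,c,d)\,n^b$ is at most $n^{b+1}$ for fixed parameters and large $n$. So Theorem 2 shows that item 1 implies item 2. Conversely, $n^2$ is an FPT bound, so item 2 provides a problem that is not $(n^2,n^{-a})$-learnable. Theorem 3 then gives item 1. □

**Remark 1.** The two variants of Theorem 1 noted in [HN22] also follow.

- *Superpolynomial time.* Each reduction makes polynomially many calls to the given algorithm at polynomially related lengths. It therefore applies to larger time bounds with polynomial loss.
- *Security at all large lengths.* Here learners and adversaries need only succeed infinitely often. In Theorem 2, use $n=k(\lambda+1)+j$, for a fixed residue $0\le j<k$ on which the learner succeeds infinitely often. In Theorem 3, let each candidate in Step 4 of Lemma 2 also choose the adversary's seed length uniformly from the polynomially many integers in $[\ell(n),\ell(n+1))$.

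## A Learnability with Uncomplemented Monomials

The following application of Occam's razor justifies the correction in Section 1.2. It is not used in the proof of Theorem 1.

**Proposition 1.** *Let $\mathscr C^k$ consist of the $\mathbb F_2$-sums of at most $k$ monomials $\prod_{i\in S}x_i$. Every learning problem for $\mathscr C$ is $(n,1/3)$-learnable. In particular, $\mathscr C$ is learnable with FPT samples and advantage $n^{-a}$ for every $a>0$.*

*Proof.* Let $c$ be the weight bound on the examples. Let $\mathcal H$ be the set of sums of at most $k$ monomials of degree at most $c$, so that $|\mathcal H|\le((n+1)^c+1)^k$. The learner searches $\mathcal H$ for a polynomial consistent with its $n$ samples and evaluates it on the challenge. This takes polynomial time for fixed $k$ and $c$.

A monomial of degree greater than $c$ vanishes on every string of weight at most $c$. So a consistent polynomial exists except with negligible probability.

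Now fix the target and the shared string, which makes the examples independent. The probability that some member of $\mathcal H$ with error greater than $1/10$ is consistent with all samples is at most $|\mathcal H|\,(9/10)^n=o(1)$. Hence the prediction is correct with probability at least $9/10-o(1)$, which exceeds $1/2+1/3$ for large $n$. □
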